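# A compact perceptron algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth perceptron algorithm solves a system of $n$ linear inequalities in $m$ unknowns with margin $\rho$ using about $1/\rho$ matrix-vector products, and it stores only a few vectors. The optimal number of products is now known to be about $\rho^{-2/3}$, but the algorithms that attain it keep a model of the matrix made of about $\rho^{-2/3}$ vectors. We show that these vectors need not be stored. We give a deterministic, finite-precision algorithm that uses $\tilde{\mathcal O}(\rho^{-2/3}+\rho^{-1}(m+n)^{-1/4})$ products, $\tilde{\mathcal O}(m+n)$ bits of memory, and $\tilde{\mathcal O}(m+n)$ amortized bit operations per product. In high dimension the optimal rate is therefore attainable with the perceptron's own memory and cost per iteration, up to logarithmic factors. The same holds for margin maximization and for zero-sum games.

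**Key words:** perceptron algorithm, matrix games, limited memory, matrix-vector complexity

## 1 Introduction

Let $A=[a_1\ \cdots\ a_n]\in\mathbb R^{m\times n}$ have columns of Euclidean norm at most one. The perceptron algorithm solves

$$A^{\mathrm T}y>0 \tag{1}$$

in at most $1/\rho(A)^2$ iterations [19], where

$$\rho(A):=\max_{\|y\|\le1}\psi(y),\qquad \psi(y):=\min_i a_i^{\mathrm T}y .$$

Soheili and Peña [21] reduced this bound to $\mathcal O(\sqrt{\log n}/\rho(A))$ by applying a smoothing technique to the problem

$$\tfrac12\rho(A)^2=\max_y\varphi(y),\qquad \varphi(y):=\psi(y)-\tfrac12\|y\|^2. \tag{2}$$

Their aim was a better rate at no greater cost per iteration. Like the perceptron, their algorithm is deterministic, touches $A$ only through matrix-vector products, stores $\mathcal O(m+n)$ numbers, and does $\mathcal O(m+n)$ further operations per product. Mirror-prox [18] has the same four properties and solves zero-sum games to accuracy $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ products. Throughout, $\tilde{\mathcal O}$ hides powers of the logarithms of the dimensions and of the inverse accuracy or margin.

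We ask how fast an algorithm with these properties can be. We show that, allowing logarithmic factors in memory and work,

$$\tilde{\mathcal O}\left(\frac1{\rho(A)^{2/3}}+\frac1{\rho(A)\,(m+n)^{1/4}}\right) \tag{3}$$

products suffice (Theorem 1), and likewise for games (Theorem 2).

In high dimension this is optimal even among algorithms with unlimited memory. Kornowski and Shamir [15, Theorem 5.1] proved the following for a constant $C$ and all $k>C$, $m>Ck$, $n>Ck^2\log k$: every deterministic algorithm fails to solve (1) with $k$ products on some matrix with $1/\rho(A)=\tilde{\mathcal O}(k^{3/2})$. Throughout that range, (3) is $\tilde{\mathcal O}(k)$. They also prove the corresponding bound for games. For lower bounds against randomized algorithms, see [22].

The exponent $2/3$ was first attained by Karmarkar, O'Carroll and Sidford [13], following their earlier work [12]. For problem (1), their method builds an explicit model of $A$ of rank $\tilde{\mathcal O}(\epsilon^{-2/3})$, so storing the model or reading it once can cost $(m+n)\epsilon^{-2/3}$; see [14, Section 3.2]. They left improvements in memory and running time open, both for (1) and for games. Their later algorithm [14] for (1) has a good running time in terms of the number of nonzero entries of $A$. It is randomized, and it reuses a sketch of $A$ formed from $\tilde{\mathcal O}(\epsilon^{-2/3})$ products. Sampling methods [3, 4] use little memory but need cheap access to individual rows and columns.

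To our knowledge, no earlier algorithm attains the exponent $2/3$ with nearly linear memory in the matrix-vector model. The distinction also matters for running time. If products with $A$ take nearly linear time, as for Toeplitz matrices, one reading of a dense model per iteration costs more than the whole gain in the rate. Our algorithm keeps that gain however $A$ is presented.

The main idea is to *use the matrix as its own storage*. Suppose that a matrix $W$ is found to be large in some direction. We discard the direction and remember only one coordinate index $i$, which stands for the vector $(\mathrm{Id}+W^{\mathrm T}W/\theta^2)^re_i$ with $r$ logarithmic. A determinant argument shows that few indices are ever needed. Any linear combination of these vectors can be regenerated with logarithmically many products.

This requires the matrix to change slowly, whereas the natural scaling of $A$ changes at every iteration. The second idea is to give each constraint two weights, and to replace both by their geometric mean when they drift apart. The arithmetic-geometric mean inequality then bounds the total change of the scaling by a constant.

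Several other ingredients are borrowed. Long proximal steps chosen by bisection come from [2, 12, 16], and trusting a low-rank model until a product refutes it comes from [12, 13]. Lazy scalings go back to Karmarkar [11], and dyadic rebuilding to Bentley and Saxe [1]. Our pivoting rule combines the powering used in randomized low-rank approximation [20] with the determinant potential of rank-revealing factorizations [10]. Implicit preconditioners based on random sketches appear in [5]. We count bits, since short recurrences such as conjugate gradients can lose their exact-arithmetic speed under rounding [9, 17].

Section 2 gives the algorithm and the main theorems. Section 3 reduces both theorems to one statement about skew-symmetric matrices, and Section 4 proves that statement. Section 5 constructs the linear solver used in the proof.

## 2 Compact perceptron algorithm

A *product* takes a vector with dyadic entries and returns $Ax$ or $A^{\mathrm T}y$, with an arbitrary error of at most $2^{-\omega}$ in each entry. The algorithm uses fixed-point numbers of $\mathcal O(\omega)$ bits, where $\omega=\mathcal O(\log^2(mn/\epsilon))$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta_n$ for the standard simplex.

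To treat (1) and games together, we describe the algorithm for a matrix $S$ of the following kind.

**Assumption 1** *The matrix $S\in\mathbb R^{N\times N}$ is skew-symmetric, and its indices are partitioned into sets $I$ and $J$. The block $S_{JJ}$ is zero, the entries of $S_{II}$ lie in $[-1,1]$, and the rows of $S_{IJ}$ have norm at most one.*

The example to keep in mind is

$$S=\begin{bmatrix}0&-A^{\mathrm T}\\A&0\end{bmatrix}, \tag{4}$$

where $I$ indexes the constraints and $J$ the unknowns. Put $\|p\|_*:=\|p_I\|_1+\|p_J\|$. Assumption 1 gives

$$\|(Sp)_I\|_\infty\le\|p\|_*,\qquad \|(Sp)_J\|\le\|p\|_*,\qquad |\langle q,Sp\rangle|\le\|q\|_*\|p\|_*. \tag{5}$$

For $p,\xi\in\mathbb R^N$, let $p\oplus\xi$ have entries $p_ie^{\xi_i}$ for $i\in I$ and $p_j+\xi_j$ for $j\in J$. In example (4), the update $p\mapsto p\oplus\tau Sp$ reweights the constraints exponentially and adds a weighted sum of columns to $p_J$. We use the implicit form $q\approx p\oplus\tau Sq$ of this update, which permits long steps.

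The input is a positive probability vector $x\in\mathbb R^I$, an integer horizon $t$, and a maximal step length $h$. The latter is a power of two with $16\le h\le t$. Set

$$\delta:=\frac1{512h},\qquad k^*:=\frac6{\delta^2}+\frac{20t}h+2,$$

and let $\eta$ be the largest power of two not exceeding $(10^3h^2Nk^*)^{-1}$.

Two conventions allow for rounding. First, $[a]$ denotes any multiple of $\eta$ between $a$ and $a+2\eta$, taken entrywise for vectors. Thus $[a]\ge\eta$ whenever $a>0$. Second, for $b>0$ the test $a\gtrsim b$ returns true if $a>2b$, false if $a\le b$, and either answer otherwise.

**Compact Perceptron Algorithm**

begin
  $p_I:=c:=[x]$; $\ p_J:=0$; $\ u:=0$;
  while $\|p_I\|_1+\|c\|_1>1$ and $\|u_I\|_1<t$
    $(\tau,q):=\mathrm{Step}(p,c)$;
    $u:=u+\tau q/2$;
    $p:=[\,p\oplus\tau Sq\,]$;
    for each $i\in I$ with $p_i/c_i\notin[1/4,4]$, reset both $p_i$ and $c_i$ to one value $[\sqrt{p_ic_i}\,]$;
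  end
  return $u$;
end

The procedure Step tries several step lengths. Let $\ell:\mathbb R\to\mathbb R$ be the continuously differentiable function that equals $\log$ on $[e^{-2},e^2]$ and is affine on either side. Then $e^{-2}\le\ell'\le e^2$. Given $\tau$, put $\xi:=\tau Sp$ and $\hat p:=p\oplus\xi$, and define

$$F(q):=\mathcal L(q)-\tau S(q-p),\qquad \mathcal L(q)_i:=\ell\Big(\frac{q_i}{\hat p_i+\eta}\Big)\ \ (i\in I),\qquad \mathcal L(q)_J:=q_J-\hat p_J. \tag{6}$$

**Trial($\tau$)**

begin
  $K:=\{i\in I:|\xi_i|\gtrsim2\}$;
  if $\sum_{i\in K}(p_i+\hat p_i)\gtrsim h^{-2}$, fail;
  $d_i:=[\hat p_i]$ for $i\in K$, and $d_i:=c_i$ for $i\in I\setminus K$;
  using the scaling $d$, find $q$ with $\|q-q^*\|_*\le\eta/h$, where $F(q^*)=0$ (Lemma 2);
  if $\|q-p\|_*>1/h$, fail; otherwise succeed and return $q$;
end

Step first runs Trial($h$), and returns $(h,q)$ if it succeeds. Otherwise it regards $\tau=0$ as a success with $q=p$ and bisects over the multiples of $\delta$ in $[0,h]$. After $\mathcal O(\log h)$ trials it has a success at some $\tau$ and a failure at $\tau+\delta$, and it returns the successful pair. This requires no monotonicity in $\tau$.

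For a memory budget $M\ge m+n$ and $0<\epsilon\le1/2$, let

$$T:=\epsilon^{-2/3}+\epsilon^{-1}M^{-1/4}.$$

Each of our main theorems is obtained from polylogarithmically many runs of the compact perceptron algorithm.

**Theorem 1** *Suppose that the columns of $A\in\mathbb R^{m\times n}$ have norm at most one. A deterministic algorithm computes $y$ with*

$$\varphi(y)\ge\tfrac12\rho(A)^2-\epsilon^2$$

*using $\tilde{\mathcal O}(T)$ products, $\tilde{\mathcal O}(M)$ bits of memory, and $\tilde{\mathcal O}(MT)$ further bit operations. If (1) is feasible, it can be solved within these bounds for $\epsilon=\rho(A)/3$, without knowledge of $\rho(A)$.*

If $\varphi(y)>0$, then $\psi(y)=\varphi(y)+\frac12\|y\|^2\ge\sqrt{2\varphi(y)}\,\|y\|$. So when $2\epsilon^2<\rho(A)^2$, the computed vector has margin at least $\sqrt{\rho(A)^2-2\epsilon^2}$.

**Theorem 2** *Suppose that $A\in[-1,1]^{m\times n}$. Within the same bounds, a deterministic algorithm computes $x\in\Delta_n$ and $y\in\Delta_m$ with*

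$$\max_j(Ax)_j-\min_i(A^{\mathrm T}y)_i\le\epsilon .$$

The choice $M=m+n$ gives (3). The choice $M=m+n+\epsilon^{-4/3}$ gives $\tilde{\mathcal O}(\epsilon^{-2/3})$ products in every dimension. We do not prove that the additive term $\epsilon^{-4/3}$ is necessary, and we have not optimized constants or logarithms.

## 3 Separation and games as skew-symmetric problems

Both theorems follow from the next statement, which is proved in Section 4.

**Proposition 1** *Under Assumption 1, the compact perceptron algorithm returns $u$ such that*

$$u_I\ge0,\qquad \|u_J\|\le90t,\qquad \|(Su)_J\|\le2,\qquad f(u):=\sum_{i\in I}x_ie^{(Su)_i}\le2,$$

*and either $f(u)\le1/2$ or $\|u_I\|_1\ge t$. It uses $\tilde{\mathcal O}(h^2+t/h)$ products with $S$, $\tilde{\mathcal O}(N+h^4)$ bits of memory, and $\tilde{\mathcal O}((h^2+t/h)(N+h^4))$ further bit operations. Word length $\mathcal O(\log^2(Nt))$ suffices.*

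In this section $h$ is the largest power of two not exceeding $\max\{16,\min\{M^{1/4},t^{1/3}\}\}$. Then $h^4=\mathcal O(M)$ and $h^2+t/h=\mathcal O(t^{2/3}+tM^{-1/4})$. It therefore suffices to use $\tilde{\mathcal O}(1)$ runs with $t=\tilde{\mathcal O}(1/\epsilon)$ and $N=\mathcal O(m+n)$.

**Proof of Theorem 1:** We first give a rough separation procedure. Let $B$ have $n$ columns of norm at most one. We claim that $\mathcal O(\log 2n)$ runs either certify $\rho(B)\le2/t$ or find a vector $w$ with

$$\|w\|\le1,\qquad B^{\mathrm T}w\ge\frac1{270t}\mathbf 1. \tag{7}$$

Use (4) with $B$ in place of $A$. Starting from $z=0$, repeatedly run the algorithm with $x$ proportional to $e^{-B^{\mathrm T}z}$, and add $u_J$ to $z$. If some run has $\|u_I\|_1\ge t$, then

$$\rho(B)\le\|Bu_I\|/\|u_I\|_1\le2/t.$$

Otherwise every run at least halves $\|e^{-B^{\mathrm T}z}\|_1$. After $k=2\lceil\log_22n\rceil$ runs this quantity is at most $2^{-k/2}$. Hence $B^{\mathrm T}z\ge(k/3)\mathbf 1$ and $\|z\|\le90tk$, and $w=z/(90tk)$ satisfies (7).

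We now use this procedure to refine an approximate maximizer of $\varphi$. Suppose that $\varphi(y)\ge0$, so that $\|y\|\le2$. Let $G:=\max\varphi-\varphi(y)$ and $\sigma_i:=a_i^{\mathrm T}y-\psi(y)\ge0$. Then

$$\varphi(y+v)-\varphi(y)=\chi(v)-\tfrac12\|v\|^2,\qquad \chi(v):=\min_i\big(\sigma_i+(a_i-y)^{\mathrm T}v\big),$$

where $\chi$ is concave and $\chi(0)=0$. For a power of two $R\le1$, apply the procedure with $t=32/R$ to the matrix $B$ with columns

$$b_i:=\tfrac15\big(a_i-y,\ \min\{\sigma_i/R,4\}\big)\in\mathbb R^{m+1}.$$

These columns have norm at most one, and a product with $B$ costs $\mathcal O(1)$ products with $A$.

Suppose that $G\ge R^2$, and let $y+v^*$ maximize $\varphi$. Then $\chi(v^*)\ge G$, and strong concavity gives $\|v^*\|^2\le2G$. The vector $v=Rv^*/\sqrt{2G}$ therefore satisfies $\|v\|\le R$ and $\chi(v)\ge R^2/\sqrt2$. The inner product of $(v/R,1)$ with $5b_i$ is at least $R/\sqrt2$ if $\sigma_i\le4R$, and at least $4-3=1$ otherwise. Hence $\rho(B)\ge R/10>2/t$. It follows that a certificate $\rho(B)\le2/t$ proves $G<R^2$.

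Suppose instead that the procedure returns $w=(v,\nu)$ satisfying (7). Since $\nu\le1$ and $\sigma_i\ge0$, we get $\chi(Rv)\ge aR^2$ with $a=2^{-11}$. By concavity $\chi(aRv)\ge a^2R^2$. Replacing $y$ by $y+aRv$ thus increases $\varphi$ by at least $a^2R^2/2$, and by at least $a^2R^2/4$ after rounding.

Start from $y=0$ and $R=1$, and halve $R$ whenever a certificate is found. Each value of $R$ begins with $G\le4R^2$, so it takes $\mathcal O(1)$ applications of the procedure. Stop at the first certificate with $R\le\epsilon$.

To solve (1) without knowing $\rho(A)$, stop instead at the first certificate for which $\varphi(y)\gtrsim R^2$. This test succeeds once $R\le\rho(A)/3$, and it implies $A^{\mathrm T}y>0$. ■

**Proof of Theorem 2:** Let $B:=(A+2\cdot\mathbf 1\mathbf 1^{\mathrm T})/3$, whose entries lie in $[1/3,1]$. We use the symmetrization of Gale, Kuhn and Tucker [6],

$$S=\begin{bmatrix}0&B&-\mathbf 1\\-B^{\mathrm T}&0&\mathbf 1\\\mathbf 1^{\mathrm T}&-\mathbf 1^{\mathrm T}&0\end{bmatrix},\qquad J=\emptyset,$$

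with $\epsilon':=\epsilon/144$ and $t:=\lceil\log(2N)/\epsilon'\rceil$.

Starting from $z=0$, run the algorithm with $x$ proportional to $e^{Sz}$ and add $u$ to $z$, until a run has $\|u\|_1\ge t$. Every earlier run at least halves $\|e^{Sz}\|_1$. This quantity starts at $N$, and it is always at least one because $z\ge0$ and $\langle z,Sz\rangle=0$. So there are at most $1+\log_2N$ runs, and at the end $\|e^{Sz}\|_1\le2N$.

Write $z/\|z\|_1=(y',x',\nu)$, $a=\|y'\|_1$ and $b=\|x'\|_1$. The inequality $Sz\le\log(2N)\mathbf 1$ gives

$$Bx'\le(\nu+\epsilon')\mathbf 1,\qquad B^{\mathrm T}y'\ge(\nu-\epsilon')\mathbf 1,\qquad a\le b+\epsilon'.$$

The first two imply $b\le3(\nu+\epsilon')$ and $\nu\le a+\epsilon'$. Thus $1=a+b+\nu\le5a+7\epsilon'$, and so $a,b\ge1/6$. The gap of the pair $(x'/b,\,y'/a)$ in the game $B$ is at most

$$\frac{\nu+\epsilon'}b-\frac{\nu-\epsilon'}a=\frac{\nu(a-b)}{ab}+\frac{\epsilon'}a+\frac{\epsilon'}b\le48\epsilon' .$$

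Its gap in the game $A$ is three times its gap in $B$, hence at most $\epsilon$. ■

## 4 Proof of the main proposition

We use the potential and the distance given by

$$\Phi(p,c):=\|p_I\|_1+\|c\|_1+\tfrac12\|p_J\|^2,$$

$$H(p,p')^2:=\sum_{i\in I}\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2+\|p_J-p_J'\|^2 .$$

Call $(p,c)$ *admissible* if $\Phi(p,c)\le3$ and, for all $i\in I$, we have $p_i,c_i\ge\eta$ and $1/4\le p_i/c_i\le4$. In that case $\|p\|_*\le3+\sqrt6$.

For $d\in\mathbb R_+^I$, let $D_d$ be the diagonal matrix with entries $\sqrt{d_i}$ on $I$ and $1$ on $J$, and put $S_d:=D_dSD_d$. A *request* is a triple $(\lambda,d,g)$ of dyadic data with $0<\lambda\le h$, $\|d\|_1\le4$ and $\big|\log\|g\|\big|=\mathcal O(\log Nt)$. An *answer* is a vector $s$ such that

$$\|(\mathrm{Id}-\lambda S_d)s-g\|\le\gamma\|g\|. \tag{8}$$

Here $\gamma$ is an absolute constant, fixed in the proof of Lemma 2. We will often use that $\|(\mathrm{Id}-W)s\|\ge\|s\|$ for skew-symmetric $W$.

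Proposition 1 rests on three lemmas.

**Lemma 1** *Let $(p,c)$ be admissible, let $(\tau,q)=\mathrm{Step}(p,c)$, and put $p^+:=p\oplus\tau Sq$. Then*

$$q_I\ge0,\qquad \|q-p\|_*\le1/h,\qquad \|p^+-q\|_*\le20N\eta, \tag{9}$$

*and either $\tau=h$ or $H(p,p^+)\ge\delta$.*

**Lemma 2** *Let $(p,c)$ be admissible, and suppose that a trial with $\delta\le\tau\le h$ passes its first test. Then $\|d-c\|_1\le9h^{-2}$, and $F$ has a unique zero. The vector $q$ can be computed with $\mathcal O(\log Nt)$ products and requests, and $\tilde{\mathcal O}(N)$ further bit operations. The requests use the scaling $d$ and a value of $\lambda$ from a fixed set of size $\mathcal O(\log h)$.*

**Lemma 3** *Fix $\lambda$. Consider $k\le(Nt)^{\mathcal O(1)}$ adaptively chosen requests with scalings $d^1,\dots,d^k$. Put $d^0:=0$ and $V:=\sum_l\|d^l-d^{l-1}\|_1$. These requests can be answered deterministically with $\tilde{\mathcal O}(k+h^2V)$ products, $\tilde{\mathcal O}(N+h^4)$ bits of memory, and $\tilde{\mathcal O}((k+h^2V)(N+h^4))$ further bit operations. Word length $\mathcal O(\log^2(Nt))$ suffices.*

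**Proof of Proposition 1:** Consider an iteration that starts from an admissible pair, and put $X:=\tau Sq$. For $i\in I$ we have

$$X_i=\log(p_i^+/p_i)\ge2\Big(1-\sqrt{p_i/p_i^+}\Big),$$

and hence $p_i^+-p_i\le p_i^+X_i-(\sqrt{p_i^+}-\sqrt{p_i})^2$. Also,

$$\tfrac12\|p_J^+\|^2-\tfrac12\|p_J\|^2=\langle p_J^+,X_J\rangle-\tfrac12\|X_J\|^2.$$

Adding these relations gives

$$\Phi(p^+,c)\le\Phi(p,c)+\langle p^+,X\rangle-\tfrac12H(p,p^+)^2 .$$

Since $\|q\|_*\le6$, skew-symmetry, (5) and (9) yield

$$\langle p^+,X\rangle=\tau\langle p^+-q,Sq\rangle\le120hN\eta.$$

Apart from rounding, a reset at $i$ lowers $\Phi$ by $(\sqrt{p_i}-\sqrt{c_i})^2$. Let $Z$ be the sum of these amounts in the iteration. All the roundings in the iteration raise $\Phi$ by at most $14N\eta$. The iteration therefore lowers $\Phi$ by at least

$$\tfrac12H(p,p^+)^2+Z-130hN\eta.$$

Initially $\Phi\le2+4N\eta$. By induction and the choice of $\eta$, the pair remains admissible during the first $\lfloor k^*\rfloor$ iterations, and over these iterations

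$$\sum\big(\tfrac12H(p,p^+)^2+Z\big)\le3. \tag{10}$$

By Lemma 1 and (10), at most $6/\delta^2$ of them have $\tau<h$. The loop condition and admissibility give $\|p_I\|_1>1/5$, so $\|q_I\|_1\ge1/10$. An iteration with $\tau=h$ therefore adds at least $h/20$ to $\|u_I\|_1$, and there are at most $20t/h+1$ such iterations. Thus the algorithm stops after at most $k^*-1=\mathcal O(h^2+t/h)$ iterations.

We next check the output. The inequality $p_ic_i\ge x_i^2e^{2(Su)_i}$ holds initially, and every update and every reset preserves it. Hence

$$f(u)\le\sum_{i\in I}\sqrt{p_ic_i}\le\tfrac12\big(\|p_I\|_1+\|c\|_1\big).$$

The right side is at most $3/2$. At termination it is at most $1/2$ unless $\|u_I\|_1\ge t$. Since $\|q_J\|\le3\le30\|q_I\|_1$ in every iteration, and $\|u_I\|_1\le t+2h\le3t$, we get $\|u_J\|\le90t$. The vector $p_J$ differs from $2(Su)_J$ only by accumulated rounding, which has norm at most one. So $\|(Su)_J\|\le(\sqrt6+1)/2\le2$.

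It remains to bound the cost. At a reset we have $\sqrt{c_i}\le2|\sqrt{p_i}-\sqrt{c_i}|$, and so

$$|\sqrt{p_ic_i}-c_i|\le2(\sqrt{p_i}-\sqrt{c_i})^2 .$$

By (10), the total $\ell_1$ variation of $c$ over the run is at most $7$, rounding included. There are $k'=\mathcal O(k^*\log h)$ trials, and each scaling $d$ is within $9h^{-2}$ of the current $c$. The sequence of scalings, and hence each of its subsequences, therefore has variation $V=\mathcal O(1+k'/h^2)$.

Keep one copy of the solver of Lemma 3 for each value of $\lambda$. Each copy receives $\tilde{\mathcal O}(k^*)$ requests and has $h^2V=\tilde{\mathcal O}(k^*)$. This gives the stated bounds for the linear solves.

All other quantities are needed only to absolute accuracy $(Nt)^{-\mathcal O(1)}$. They cost $\mathcal O(1)$ products and $\tilde{\mathcal O}(N)$ bit operations per trial. The only possible overflow is in $\hat p_i$. If $\xi_i>\log(1/\eta)+4$, however, then $i\in K$ and $\hat p_i>1$, so the trial can fail without evaluating the exponential. ■

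**Proof of Lemma 1:** If $\tau=0$, then (9) is trivial. Otherwise the successful trial gives $\|q-p\|_*\le1/h$. By (5), the vector $\zeta:=\tau S(q^*-p)$ then has $\|\zeta_I\|_\infty\le1+\eta\le2$. The equation $F(q^*)=0$ thus involves only the logarithmic part of $\ell$, and it reads

$$q_i^*=(p\oplus\tau Sq^*)_i+\eta e^{\zeta_i}\ \ (i\in I),\qquad q_J^*=(p\oplus\tau Sq^*)_J .$$

In particular $q_i^*\ge\eta e^{-2}>\eta/h$, so $q_I>0$. We also get $\|p\oplus\tau Sq^*-q^*\|_*\le8N\eta$. Since $\tau\|q-q^*\|_*\le\eta$ and $\|q_I^*\|_1\le4$, (5) gives $\|p^+-p\oplus\tau Sq^*\|_*\le9\eta$. This proves (9).

Now suppose that $\tau<h$ and $H:=H(p,p^+)<\delta$. We show that the trial at $\tau':=\tau+\delta$ must have succeeded, which is a contradiction. From here on, $\xi,\hat p,K,\mathcal L,F$ and $q^*$ refer to that trial, and $X:=\tau Sq$.

Since $\|p_I\|_1$ and $\|p_I^+\|_1$ are at most $4$, the Cauchy–Schwarz inequality gives $\|p^+-p\|_*\le5H$. Hence $\|q-p\|_*\le6\delta$. From $X-\xi=S(\tau(q-p)-\delta p)$ we obtain

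$$\|(X-\xi)_I\|_\infty\le6h\delta+6\delta\le\tfrac12 .$$

Thus $\hat p_i\le2p_i^+$ for all $i\in I$. For $i\in K$ we also have $|X_i|>3/2$, and so $(\sqrt{p_i}-\sqrt{p_i^+})^2\ge\frac14\max\{p_i,p_i^+\}$. Therefore

$$\sum_{i\in K}(p_i+\hat p_i)\le12H^2\le h^{-2},$$

and the trial passes its first test.

For the second test, define $\tilde q_i:=p_i^++\eta e^{X_i-\xi_i}$ for $i\in I$, and $\tilde q_J:=p_J^+$. Then $\|\tilde q-q\|_*\le22N\eta$ and $\mathcal L(\tilde q)=X-\xi$. Consequently

$$F(\tilde q)=S(\tau q-\tau'\tilde q),\qquad \|\tau q-\tau'\tilde q\|_*\le6\delta+22hN\eta\le7\delta .$$

Put $z:=\tilde q-q^*$, and note that $\sum_i(\hat p_i+\eta)\le9$. By (5), skew-symmetry and the Cauchy–Schwarz inequality,

$$7\delta\|z\|_*\ge\langle F(\tilde q)-F(q^*),z\rangle\ge\sum_{i\in I}\frac{e^{-2}z_i^2}{\hat p_i+\eta}+\|z_J\|^2\ge\frac{\|z\|_*^2}{9e^2+1}.$$

So $\|z\|_*\le490\delta$. The vector computed by the trial is then within

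$$\eta/h+490\delta+22N\eta+6\delta\le500\delta<1/h$$

of $p$ in the norm $\|\cdot\|_*$, and the trial succeeds. ■

**Proof of Lemma 2:** Passing the first test implies $\sum_{i\in K}(p_i+\hat p_i)\le2h^{-2}$. Hence

$$\|d-c\|_1\le\sum_{i\in K}(4p_i+\hat p_i+2\eta)\le9h^{-2},$$

and $\|d\|_1\le4$.

The ratio $d_i/(\hat p_i+\eta)$ lies between two positive absolute constants. For $i\in K$ this follows from the definition of $d_i$. For $i\notin K$ it follows from $|\xi_i|\le4$ and admissibility. So the map $v\mapsto D_d\mathcal L(p+D_dv)$ acts coordinatewise, with derivatives in $[1/C_0,C_0]$ for an absolute constant $C_0\ge1$.

Set $\gamma:=1/(8C_0^2)$, and let $\lambda$ be the power of two in $(\tau/2C_0,\ \tau/C_0]$. Since $\delta\le\tau\le h$, only $\mathcal O(\log h)$ values of $\lambda$ occur. With $W:=\lambda S_d$ we can write

$$g(v):=\frac\lambda\tau D_dF(p+D_dv)=\Lambda(v)-Wv,$$

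where $\Lambda$ acts coordinatewise with derivatives in $[4\gamma,1]$. The map $v\mapsto(\mathrm{Id}-W)^{-1}(v-\Lambda(v))$ is a contraction, so $g$ has a unique zero $v^*$. Since $D_d$ is invertible, $F$ has the unique zero $q^*=p+D_dv^*$. Strong monotonicity of $g$ gives $\|v-v^*\|\le\|g(v)\|/(4\gamma)$.

Let $s$ answer the request $(\lambda,d,g(v))$. Then $\|s\|\le(1+\gamma)\|g(v)\|$, and

$$g(v-s)=\big(g(v)-(\mathrm{Id}-W)s\big)+\big(s-\Lambda(v)+\Lambda(v-s)\big).$$

It follows that

$$\|g(v-s)\|\le\big(\gamma+(1-4\gamma)(1+\gamma)\big)\|g(v)\|\le(1-2\gamma)\|g(v)\|.$$

Start at $v=0$, where $\|g(0)\|\le(Nt)^{\mathcal O(1)}$, and repeat $v:=v-s$ while $\|g(v)\|\gtrsim\gamma\eta/(2h)$. During this loop $\|g(v)\|$ is at least inverse polynomial, so $g(v)$ can be evaluated with error at most $\gamma\|g(v)\|/4$. Such an error only weakens the factor $1-2\gamma$ to $1-\gamma$.

The loop ends after $\mathcal O(\log Nt)$ steps with $\|v-v^*\|\le\eta/(4h)$. Since $\|D_dz\|_*\le3\|z\|$ for every $z$, a sufficiently fine rounding of $p+D_dv$ is the required vector $q$. ■

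## 5 The matrix as its own storage

This section proves Lemma 3. We begin with the fact that allows a direction to be replaced by a single index. Let $r:=\lceil\log_2(4\sqrt N)\rceil$. For $W\in\mathbb R^{N\times N}$ and $\theta>0$, put

$$G:=(\mathrm{Id}+W^{\mathrm T}W/\theta^2)^r .$$

**Lemma 4** *Suppose that an index set $E$, initially empty, grows by steps of the following kind. A vector $z\ne0$ is given that is orthogonal to $Ge_i$ for all $i\in E$ and satisfies $\|Wz\|\ge\theta\|z\|$. An index $i$ with $|(Gz)_i|\ge\frac12\|Gz\|_\infty$ is then added to $E$. Every added index is new, and at all times*

$$|E|\le2r\|W\|_F^2/\theta^2 .$$

**Proof:** Jensen's inequality, applied in an eigenbasis of $W^{\mathrm T}W$, gives

$$\|Gz\|^2\ge\Big(1+\frac{\|Wz\|^2}{\theta^2\|z\|^2}\Big)^{2r}\|z\|^2\ge16N\|z\|^2 .$$

So the added index satisfies $|\langle Ge_i,z\rangle|\ge2\|z\|$. Since $z$ is orthogonal to the columns chosen earlier, $Ge_i$ is at distance at least $2$ from their span. In particular $i$ is new, and the Gram determinant of the chosen columns is at least $4^{|E|}$.

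This determinant is a principal minor of $G^2$. All eigenvalues of $G^2$ are at least one, so by interlacing the minor is at most

$$\det G^2\le\exp\big(2r\|W\|_F^2/\theta^2\big).$$

Taking logarithms finishes the proof. ■

**Proof of Lemma 3:** We describe the solver in exact arithmetic, then show how to run it in little memory, and finally account for rounding.

*Splitting the matrix.* Let $\|d\|_1,\|d'\|_1\le4$, and let $b,b'$ be the entrywise square roots of $d,d'$. By Assumption 1,

$$\|S_d-S_{d'}\|_F^2\le\|bb^{\mathrm T}-b'b'^{\mathrm T}\|_F^2+2\|b-b'\|^2\le18\|b-b'\|^2\le18\|d-d'\|_1. \tag{11}$$

Let $L:=\lceil\log_2(1152h^2/\gamma^2)\rceil$ and $\theta:=\gamma/(4L)$. We keep vectors $d^{(0)},\dots,d^{(L)}$, all initially zero. When a request with scaling $d$ arrives, we set $d^{(j)}:=d$ for every $j$ with $\|d-d^{(j)}\|_1>4\cdot2^{-j}$. Thus $d^{(0)}$ stays zero, and $d^{(j)}$ changes at most $2^jV/4$ times.

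Put $W:=\lambda S_d$, and for $1\le j\le L$ put

$$W_j:=\lambda\big(S_{d^{(j)}}-S_{d^{(j-1)}}\big).$$

Each $W_j$ is skew-symmetric, is initially zero, and changes at most $2^jV$ times. Since $S_0=0$, inequality (11) gives

$$\|W_j\|_F^2\le216h^22^{-j},\qquad \Big\|W-\sum_{j=1}^LW_j\Big\|\le\frac\gamma4. \tag{12}$$

For each $j$ we keep an index set $E_j$, which is emptied whenever $W_j$ changes. Let $G_j:=(\mathrm{Id}+W_j^{\mathrm T}W_j/\theta^2)^r$, and let $Y_j$ be the matrix with columns $G_je_i$ for $i\in E_j$. Let $P_j$ be the orthogonal projection onto the range of $Y_j$, and put $P_j^\perp:=\mathrm{Id}-P_j$. None of these matrices is stored. Our model of $W$ is the skew-symmetric matrix

$$\widetilde W:=\sum_j\big(W_j-P_j^\perp W_jP_j^\perp\big)=\sum_j\big(W_jP_j+P_jW_jP_j^\perp\big).$$

*Answering a request.* An *attempt* computes

$$s:=(\mathrm{Id}-\widetilde W)^{-1}g,\qquad z_j:=P_j^\perp s,$$

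and tests $\|W_jz_j\|\gtrsim\theta\|g\|$ for each $j$. If all tests are false, then by (12)

$$\|(\mathrm{Id}-W)s-g\|=\|(W-\widetilde W)s\|\le\big(\tfrac\gamma4+2L\theta\big)\|g\|=\tfrac34\gamma\|g\|, \tag{13}$$

and we return $s$. If the test for some $j$ is true, then $\|W_jz_j\|>\theta\|g\|\ge\theta\|z_j\|$. In that case we add an index to $E_j$ as in Lemma 4, with $z=z_j$, and make another attempt.

By Lemma 4 and (12), we always have $|E_j|\le432rh^22^{-j}/\theta^2$. So $\tilde{\mathcal O}(h^2)$ indices are present at any time. Multiplying the bound for $E_j$ by the number of changes of $W_j$ and summing over $j$, we find $\tilde{\mathcal O}(h^2V)$ insertions and deletions in total. There are therefore $\tilde{\mathcal O}(k+h^2V)$ attempts.

*Carrying out an attempt.* To compute $Y_j\alpha$, place the entries of $\alpha$ in the coordinates $E_j$ and apply $G_j$. To compute $Y_j^{\mathrm T}v$, read the coordinates $E_j$ of $G_jv$. Either operation costs $\mathcal O(r)$ products, whatever the size of $E_j$.

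Introduce unknowns $\alpha_j,\beta_j\in\mathbb R^{E_j}$, and substitute

$$s=g+\sum_j(W_jY_j\alpha_j+Y_j\beta_j),\qquad z_j=s-Y_j\alpha_j \tag{14}$$

into the equations

$$Y_j^{\mathrm T}z_j=0,\qquad Y_j^{\mathrm T}(W_jz_j-Y_j\beta_j)=0\qquad(1\le j\le L). \tag{15}$$

These equations say that $Y_j\alpha_j=P_js$ and $Y_j\beta_j=P_jW_jP_j^\perp s$. Then (14) becomes $s=g+\widetilde Ws$ and $z_j=P_j^\perp s$, as required.

The result of the substitution is a square linear system in $(\alpha,\beta)$ of order $2\sum_j|E_j|=\tilde{\mathcal O}(h^2)$. Call its matrix $C$. We claim that $C$ is invertible and $\|C^{-1}\|\le h^{\mathcal O(1)}$, for every choice of the sets $E_j$.

To see this, set $g=0$ and give the equations (15) arbitrary right-hand sides $f_j,f_j'$. Since $Y_j^{\mathrm T}Y_j$ is a principal submatrix of $G_j^2\succeq\mathrm{Id}$, the matrix $U_j:=Y_j(Y_j^{\mathrm T}Y_j)^{-1}$ has norm at most one. Any solution satisfies

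$$Y_j\alpha_j=P_js-U_jf_j,\qquad Y_j\beta_j=P_jW_j(P_j^\perp s+U_jf_j)-U_jf_j',$$

and therefore

$$(\mathrm{Id}-\widetilde W)s=-\sum_j\big(P_j^\perp W_jU_jf_j+U_jf_j'\big).$$

These identities bound first $\|s\|$, and then $\|\alpha_j\|\le\|Y_j\alpha_j\|$ and $\|\beta_j\|\le\|Y_j\beta_j\|$, by $h^{\mathcal O(1)}\|(f,f')\|$. This proves the claim.

We store $C$ and its inverse, padded to a fixed order $\tilde{\mathcal O}(h^2)$ by an identity block. Each pair $(j,i)$ with $i\in E_j$ owns two rows and two columns. The entries shared by $(j,i)$ and $(j',i')$ are signed sums of at most two inner products among

$$G_je_i,\quad W_jG_je_i,\quad G_{j'}e_{i'},\quad W_{j'}G_{j'}e_{i'}.$$

They do not depend on which other indices are present. An insertion or deletion therefore changes only two rows and two columns of $C$.

For an insertion, the new entries are obtained by forming $G_je_i$ and $W_jG_je_i$, and applying $Y_{j'}^{\mathrm T}$ and $Y_{j'}^{\mathrm T}W_{j'}$ to them for every $j'$. This takes $\mathcal O(Lr)$ products. Before $W_j$ changes, the indices of $E_j$ are deleted one at a time. Each insertion or deletion changes $C$ by a matrix of rank at most four, so the Sherman–Morrison–Woodbury formula [8] updates the inverse in $\tilde{\mathcal O}(h^4)$ operations.

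An attempt forms the right-hand side of the system, multiplies it by the stored inverse, and evaluates (14). Hence each attempt, insertion or deletion takes $\mathcal O(Lr)$ products and $\tilde{\mathcal O}(N+h^4)$ operations. The memory consists of $\mathcal O(L)$ vectors, the index sets, and two matrices of order $\tilde{\mathcal O}(h^2)$.

*Rounding.* The data $d^{(j)},E_j,\lambda,g$ are stored exactly, and they define the exact objects above. We only need to approximate those objects. Let $\Omega$ stand for any bound of the form $\exp(\mathcal O(\log^2(Nt)))$ that is independent of the word length $\omega$.

An application of $G_j$ is a composition of $\mathcal O(\log 2N)$ linear maps of norm $(Nt)^{\mathcal O(1)}$. It therefore magnifies both magnitudes and errors by at most $\Omega$. In particular $\|C\|\le\Omega$. Each entry of $C$ is computed directly from exact data, so the stored matrix $\hat C$ is within $\Omega2^{-\omega}$ of $C$.

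For the inverse we use a backward error argument, as in [7]. Write the stored inverse as $(\hat C+\Xi)^{-1}$, where initially $\Xi=0$. Perform each rank-four update in exact rational arithmetic, which involves only $\mathcal O(\omega)$-bit numbers, and then round the result. The exact update leaves $\Xi$ unchanged.

As long as $\hat C+\Xi$ is within $1/(2\|C^{-1}\|)$ of $C$, this matrix and its inverse have norm at most $\Omega$. The rounding then changes $\Xi$ by at most $\Omega2^{-\omega}$. These errors add, and there are only $(Nt)^{\mathcal O(1)}$ updates. So if $\omega$ is a sufficiently large multiple of $\log^2(Nt)$, induction shows that the closeness condition always holds and that $\|\Xi\|\le\Omega2^{-\omega}$.

It follows that $s$, $W_jz_j$ and $G_jz_j$ are computed with error at most $\Omega2^{-\omega}$. This suffices for all three of their uses. The tests $\gtrsim$ have inverse polynomial thresholds. When a test is true, we have $\|G_jz_j\|_\infty\ge4\|z_j\|\ge4\theta\|g\|/\|W_j\|$, so the computed coordinate of largest magnitude is a valid choice in Lemma 4. Finally, (13) leaves a slack of $\gamma\|g\|/4$ in (8), which absorbs the error in $s$. ■
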